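# Hardness of approximating the number of late jobs and total weighted tardiness on parallel machines with release dates and equal-length jobs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $n$ jobs with release dates, due dates, and a common processing time, to be scheduled without preemption on $m$ identical, parallel machines, where $m$ is part of the input. We prove that minimizing the number of late jobs is equivalent to the minimum label cut problem, under polynomial-time reductions that preserve the optimum. We then show that, for some constant $c>0$, the number of late jobs is NP-hard to approximate within a factor $n^{c/\log\log n}$. The same holds for total weighted tardiness and total weighted late work, even with only two distinct weights. Under the Exponential Time Hypothesis none of the three problems has a polynomial-time algorithm with ratio $n^{o(1)}$, whereas ratio $n$ is attainable. Finally, we show that the time-indexed LP-relaxation over all integral starting times has integrality gap $\Omega(n)$ for each of the three objectives, already on a single machine.

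**Keywords** Equal processing times · Late jobs · Weighted tardiness · Hardness of approximation · Label cut

## 1 Introduction

We are given $m$ identical, parallel machines and jobs $J_1,\ldots,J_n$ that all have processing time $p$. Job $J_j$ has a release date $r_j$, a due date $d_j$, and a weight $w_j$. All data are non-negative integers, and $m$ is part of the input. A schedule runs each job without interruption on one machine, not before its release date, and with at most one job per machine at any time. If $J_j$ completes at time $C_j$, then its tardiness and its late work are

$$T_j=\max\{0,C_j-d_j\},\qquad V_j=\min\{p,T_j\}.$$

We put $U_j=1$ if $T_j>0$, and $U_j=0$ otherwise. In the notation of Graham et al. (1979), our three problems are

$$P|r_j,p_j=p|\textstyle\sum U_j,\qquad P|r_j,p_j=p|\sum w_jT_j,\qquad P|r_j,p_j=p|\sum w_jV_j .$$

An algorithm has ratio $\rho$ if it always returns a schedule that costs at most $\rho$ times the optimum.

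Equal processing times make many scheduling problems easy. Simons (1983) decides in polynomial time whether all jobs can be on time. Baptiste (1999) and Baptiste et al. (2004) minimize $\sum w_jU_j$ in polynomial time for one machine and for any fixed number of machines. For arbitrary $m$, linear programming solves the problems with objective $\sum w_jC_j$ (Brucker and Kravchenko 2008) and $\sum T_j$; see the survey by Kravchenko and Werner (2011).

Van den Akker et al. (2010), building on Verma and Dessouky (1998), apply the time-indexed LP-relaxation to weighted tardiness, weighted late jobs, and weighted late work, on one machine and on $m$ machines. For weighted tardiness they show that the only obstacle to integrality is a *complicating* pair of jobs, in which the lighter job is released later and is due earlier. On random single-machine instances their average integrality gaps stay below 2.5 percent. This raises the question whether these problems can always be solved almost to optimality.

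The closest negative result is due to Heeger and Molter (2024). They prove that $P|r_j,p_j=p|\sum U_j$ is NP-hard to solve exactly, by encoding choices in the starting times modulo $p$. We know of no published result that excludes even an approximation scheme for any of the three problems.

In this paper we prove the following results.

- Unless $\mathrm P=\mathrm{NP}$, none of the three problems has a polynomial-time algorithm with ratio $n^{c/\log\log n}$, for some constant $c>0$. Two distinct weights suffice, although total tardiness is easy with one.
- Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $n^{o(1)}$. Ratio $n$ is attainable.
- The problem $P|r_j,p_j=p|\sum U_j$ is equivalent to minimum label cut. Moreover, minimizing any sum of non-negative, non-decreasing job costs reduces to each of the three problems, with a loss of a factor $1+\varepsilon$ in the ratio.

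The main idea is to put one job inside a long chain of nested time windows. If this job is late, then every window of the chain gains one unit of slack. Because all jobs have the same length, we can match the endpoints of the windows modulo $p$ so that these units add up. One late job in the right place then achieves more than many late jobs elsewhere.

Section 2 contains the definitions. In Sect. 3 we turn label cut instances into scheduling instances, and in Sect. 4 we treat the two weighted objectives. Section 5 gives the converse reduction, and Sect. 6 proves the lower bounds. We return to the LP-relaxation in Sect. 7 and conclude in Sect. 8.

## 2 Problem formulation

Rounding all starting times down keeps a schedule feasible and does not increase its cost. We therefore consider integral starting times only, and all intervals are intervals of integers. A list of starting times fits on $m$ machines if and only if any $p$ consecutive integers contain at most $m$ of them. For sufficiency, hand out the jobs to the machines cyclically, in order of starting time.

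The *window* of $J_j$ is the interval $[r_j,d_j-p+1)$ of starting times at which it is on time. A family of intervals is *laminar* if any two of them are disjoint or nested. We use the following standard fact.

**Lemma 1** *Give each job an interval of permitted starting times. Let there be $s_t\ge0$ slots at each time $t$, with at most $m$ slots at any $p$ consecutive times. Suppose that every interval $I$ contains at least as many slots as there are jobs whose interval lies in $I$. Then there is a schedule in which every job starts in a slot of its interval. If the intervals of the jobs are laminar, then only these intervals need to be checked.*

*Proof* The union of the intervals of any set of jobs is a disjoint union of intervals, and in the laminar case these can be taken from the family. Hence Hall's condition holds, and the jobs can be matched to distinct slots. □

**Definition 1** A *network* $G$ is a directed multigraph with a source $\sigma$ and a sink $\tau\ne\sigma$, in which each arc has at most one label. Many arcs may share a label. A set $S$ of labels is a *cut* if every path from $\sigma$ to $\tau$ has an arc with a label in $S$. The *minimum label cut* problem asks for a cut of minimum size $\kappa(G)$, given that the set of all labels is a cut.

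The usual definition (Zhang et al. 2011) has a label on every arc. This makes no difference: if there are $h$ labels, then an unlabelled arc can be replaced by $h+1$ parallel arcs with new labels. We will also use labels with polynomially bounded integral weights. To remove the weights, make $w$ copies of a label of weight $w$, and replace each of its arcs by $w$ parallel arcs that carry these copies.

## 3 From label cuts to schedules

Let $G$ be an instance with $n_G$ nodes and labels $1,\ldots,h$, where $h\geq1$. Put

$$H=hn_G+1,\qquad B=H+1 .$$

### 3.1 The instance

**Links.** We first build a directed graph whose arcs we call *links*.

- An unlabelled arc of $G$ becomes one *long* link.
- An arc with label $\ell$ becomes a path with $H$ new inner nodes. The first link of this path is long, and the other $H$ links are *short links of label $\ell$*.
- We add a long link from $\tau$ to $\sigma$, the *return link*.

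The *excess* of the return link is $H$, and that of every other link is $0$. Let $E$ be the number of links. We take the processing time $p$ equal to the number of nodes of this graph, and we name the nodes $0,\ldots,p-1$. There are $m=Bp$ machines.

**Windows.** Let $Q$ be a positive multiple of $p$; in this section $Q=p$ will do. Put $Z=Q+2Ep$, and for each label $\ell$ put

$$c_\ell=2Ep+(\ell-1)Z,\qquad g_\ell=c_\ell+Q+Ep-1 .$$

We call $[c_\ell-Ep,\,g_\ell]$ *zone $\ell$*. The zones partition $[Ep,\,Ep+hZ)$.

Number the short links of each label $1,2,\ldots$ in any order, and do the same for the long links. If $(u,v)$ is the $i$th short link of label $\ell$, then it gets the window

$$[\,c_\ell-ip+u,\ \ c_\ell+Q+(i-1)p+v\,).$$

If $(u,v)$ is the $i$th long link, then it gets the window

$$[\,Ep-ip+u,\ \ Ep+hZ+(i-1)p+v\,).$$

Since $1\le i\le E$ and $0\le u,v<p$, the following properties hold.

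- **(W1)** The window $[a,b)$ of link $(u,v)$ satisfies $a\equiv u$ and $b\equiv v \pmod p$.
- **(W2)** The short windows of label $\ell$ are nested. Each of them lies in zone $\ell$, contains $[c_\ell,c_\ell+Q)$, and does not contain $g_\ell$.
- **(W3)** The long windows are nested, and each of them contains all zones.
- **(W4)** The first point of a link window lies in no smaller link window, and it is none of the points $c_\ell$.

Distinct links have distinct windows. We write $e(I)$ for the excess of the link with window $I$.

**Jobs.** For each label $\ell$ we create a *light* job with window $\{c_\ell\}$. Next, we go through the link windows $I$ in order of increasing length. We add *heavy* jobs with window $I$ until

$$\text{the number of jobs whose window lies in } I \text{ equals } B|I|+e(I). \tag{1}$$

This is always possible. The largest windows properly contained in $I$ are disjoint, and by (W4) they miss a point of $I$. At most one of them has positive excess. Hence they contain at most $B(|I|-1)+H<B|I|$ jobs.

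The windows are laminar. The number of jobs and all data are polynomial in $Q$ and the size of $G$.

### 3.2 Correctness

**Lemma 2** *For every cut $S$ there is a schedule in which the late jobs are exactly the light jobs of the labels in $S$. Each of these has tardiness $Q+Ep-1$.*

*Proof* Let $R$ be the set of nodes of $G$ that can be reached from $\sigma$ without using an arc with a label in $S$. Then $\tau\notin R$. Put $\pi(u)=H$ for $u\in R$, and $\pi(u)=0$ for the other nodes of $G$.

Consider a labelled arc $(u,v)$, with inner nodes $v_0,\ldots,v_{H-1}$ in this order. If $u\in R$ and $v\notin R$, then its label is in $S$, and we put $\pi(v_i)=H-i$. Otherwise we put $\pi(v_i)=\pi(u)$ for all $i$. No unlabelled arc leaves $R$, and $\pi(\sigma)-\pi(\tau)=H$. Hence every link $(u,v)$ with window $I$ satisfies

$$\pi(v)-\pi(u)\ \ge\ \begin{cases}e(I)-1&\text{if it is a short link with its label in }S,\\ e(I)&\text{otherwise.}\end{cases}\tag{2}$$

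Extend $\pi$ to all integers with period $p$, and create

$$s_t=B+\pi(t+1)-\pi(t)$$

slots at time $t$. As $0\le\pi\le H$, we have $s_t\ge1$. Any $p$ consecutive times have exactly $Bp=m$ slots. By (W1), the window $I$ of link $(u,v)$ has $B|I|+\pi(v)-\pi(u)$ slots.

For $\ell\in S$, permit the light job of $\ell$ to start only at $g_\ell$. Permit every other job to start anywhere in its window. These intervals are laminar. By (W2) and (W3), the count in (1) drops by one for the short windows with a label in $S$, and it is unchanged for the other link windows. So by (2) every link window has enough slots. The interval of a light job holds one job and at least one slot. Lemma 1 now gives the schedule. □

We call a job *displaced* if it is heavy and late, or if it is the light job of a label $\ell$ and starts at or after $c_\ell+Q$. By (W2) and (W3), a job that is not displaced starts inside every link window that contains its own window.

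**Lemma 3** *From any schedule with $k$ displaced jobs we can compute in polynomial time a cut of size at most $k$.*

*Proof* If $k\ge h$, then we take all labels. Otherwise, let $S$ be the set of labels $\ell$ such that some displaced job has its window in zone $\ell$. The zones are disjoint, so $|S|\le k$. We show that $S$ is a cut.

Let $\phi(t)$ be the number of jobs that start before time $t$, minus $Bt$. At most $m=Bp$ jobs start in $[t,t+p)$, so

$$\phi(t+p)\le\phi(t).\tag{3}$$

Let $I=[a,b)$ be a link window, and let $k(I)$ be the number of displaced jobs whose window lies in $I$. Then (1) gives

$$\phi(b)-\phi(a)\ge e(I)-k(I).\tag{4}$$

Suppose that $G$ has a simple path from $\sigma$ to $\tau$ with no label in $S$. Its links form a cycle together with the return link. Let $I_i=[a_i,b_i)$ be the windows along this cycle, indexed cyclically.

Of two consecutive links, either one is long or both are short links of the same arc. In both cases their windows are nested, so $a_{i+1}<b_i$. By (W1) we also have $a_{i+1}\equiv b_i\pmod p$. Hence (3) gives $\phi(b_i)\le\phi(a_{i+1})$. Summing (4) around the cycle, we get

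$$0\ \ge\ \sum_i\big(\phi(b_i)-\phi(a_i)\big)\ \ge\ H-\sum_i k(I_i).$$

The short links of the cycle have $k(I_i)=0$, because their labels are not in $S$. The cycle has at most $n_G$ long links, and each has $k(I_i)\le k<h$. So the right-hand side is at least $H-hn_G=1$, a contradiction. □

**Theorem 1** *Given a label cut instance $G$, we can construct in polynomial time an instance of $P|r_j,p_j=p|\sum U_j$ with optimum $\kappa(G)$. Any schedule with $k$ late jobs yields in polynomial time a cut of size at most $k$.*

*Proof* Every displaced job is late, so this follows from Lemmas 2 and 3. □

## 4 Related objective functions

The same construction serves for the two weighted objectives. Fix $\varepsilon>0$ and take $Q=\lceil1/\varepsilon\rceil Ep$. Give the light jobs weight $1$ and the heavy jobs weight $Q$.

**Theorem 2** *In this instance the minimum of $\sum w_jV_j$ is $p\,\kappa(G)$, and the minimum of $\sum w_jT_j$ lies between $Q\kappa(G)$ and $(1+\varepsilon)Q\kappa(G)$. Any schedule yields in polynomial time a cut of size at most*

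$$\min\Big\{\tfrac1p\textstyle\sum w_jV_j,\ \tfrac1Q\sum w_jT_j\Big\}.$$

*Proof* In the schedule of Lemma 2, each late job has weight $1$, late work $p$, and tardiness at most $(1+\varepsilon)Q$. This gives the upper bounds.

In any schedule, a displaced heavy job has weight $Q$ and $T_j\ge1$, and a displaced light job has $T_j\ge Q$. Since $Q\ge p$, every displaced job has $w_jT_j\ge Q$ and $w_jV_j\ge p$. Now apply Lemma 3. □

The complicating pairs of this instance are exactly the pairs of a light job and a heavy job whose window contains that of the light job.

## 5 From schedules to label cuts

In this section the objective is $\sum f_j(C_j)$, where each $f_j$ is non-decreasing, takes non-negative integral values, and can be evaluated in polynomial time. We write OPT for the optimum, and we may assume that $m\le n$.

Let $t_1<\dots<t_K$ be the numbers of the form $r_j+ip$ with $0\le i<n$. Shifting jobs to the left shows that some optimal schedule uses only these starting times. Define $\rho_j$ by $t_{\rho_j}=r_j$.

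Suppose that each job $J_j$ must start at one of the times $t_{\rho_j},\ldots,t_{\delta_j}$. Let $N(a,b)$ be the number of jobs with $a\le\rho_j$ and $\delta_j\le b$. As in Dürr and Hurand (2011), we let $y_b-y_{b-1}$ stand for the number of slots at time $t_b$. By Lemma 1, a schedule exists if and only if there are integers $y_0,\ldots,y_K$ with

$$\begin{aligned}y_b-y_{a-1}&\ge N(a,b)&&\text{for } 1\le a\le b\le K,\\ y_{a-1}-y_b&\ge -m&&\text{for } 1\le a\le b\le K\text{ with }t_b-t_a<p.\end{aligned}$$

Represent an inequality of the first kind by a *forward* arc from $a-1$ to $b$ of length $N(a,b)$. Represent one of the second kind by a *backward* arc from $b$ to $a-1$ of length $-m$. The system has an integral solution if and only if this *constraint graph* has no cycle of positive length. In that case longest paths and a matching give a schedule in polynomial time.

**Lemma 4** *We can construct in polynomial time a network with labels $(j,i)$, for $\rho_j\le i\le K$, of weight $f_j(t_i+p)$, such that:*

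(a) *some cut has $n$ labels and weight* OPT;

(b) *any cut $S$ yields in polynomial time a schedule in which each job $J_j$ costs at most the weight of some label $(j,i)\in S$.*

*Proof* For each $j$, join $\sigma$ to $\tau$ by a path that carries all labels $(j,i)$. A cut $S$ must then contain a label of every job. For such a set $S$, put $\delta_j=\max\{i:(j,i)\in S\}$. We add a second part in which a path avoids $S$ if and only if the constraint graph for these $\delta_j$ has a positive cycle.

Its main nodes are the triples $(v_0,v,\lambda)$ with $0\le v_0,v\le K$ and $|\lambda|\le(K+1)n$. Such a triple records the start, the current node, and the length of a walk. Unlabelled arcs lead from $\sigma$ to each $(v_0,v_0,0)$, and from each $(v_0,v_0,\lambda)$ with $\lambda>0$ to $\tau$. A backward arc is imitated by unlabelled arcs from $(v_0,b,\lambda)$ to $(v_0,a-1,\lambda-m)$.

A forward arc from $a-1$ to $b$ is imitated in $n$ steps, through intermediate nodes that record $v_0,a,b,\lambda$ and the number of the step. In step $j$ there is an unlabelled arc that leaves $\lambda$ unchanged. If $a\le\rho_j\le b$, then there is also a path with the labels $(j,b+1),\ldots,(j,K)$ that raises $\lambda$ by one; for $b=K$ this is an unlabelled arc. This path avoids $S$ exactly when $\delta_j\le b$. So the $n$ steps can raise $\lambda$ by any amount from $0$ to $N(a,b)$, and by no more.

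A path that avoids $S$ thus gives a closed walk of positive length. Conversely, a simple positive cycle has at most $K+1$ arcs, so it can be followed within the range of $\lambda$. Hence $S$ is a cut if and only if it has a label of every job and the bounds $\delta_j$ admit a schedule. This proves (b). For (a), take the labels of the starting times in an optimal schedule. □

We say that a reduction *loses a factor* $\alpha$ if every solution of the new instance with ratio $\rho$ yields, in polynomial time, a solution of the old instance with ratio $\alpha\rho$.

**Theorem 3** *Let the functions $f_j$ be as above.*

(a) *The problem $P|r_j,p_j=p|\sum U_j$ and minimum label cut reduce to each other in polynomial time, with the same optimum and without loss.*

(b) *The problem $P|r_j,p_j=p|\sum f_j$ has a polynomial-time algorithm with ratio $n$.*

(c) *For each fixed $\varepsilon>0$, the problem $P|r_j,p_j=p|\sum f_j$ reduces in polynomial time to each of our three problems, losing a factor $1+\varepsilon$.*

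*Proof* For $\sum U_j$ the weights in Lemma 4 are $0$ and $1$, and we delete the arcs whose label has weight $0$. Together with Theorem 1 this proves (a).

Let $\beta$ be the least number such that the labels of weight at most $\beta$ form a cut. Then $\beta\le\mathrm{OPT}$ by Lemma 4(a), and Lemma 4(b) gives a schedule of cost at most $n\beta$. This proves (b).

For (c) we may assume that $\beta>0$. Put $\theta=\varepsilon\beta/n$. Erase each label of weight above $n\beta$ from its arcs, and replace every other weight $w$ by $\lfloor w/\theta\rfloor+1$. The new weights are polynomially bounded. The cut of Lemma 4(a) is still available, and its new weight is at most $\mathrm{OPT}/\theta+n\le(1+\varepsilon)\mathrm{OPT}/\theta$. The old weight of any cut is at most $\theta$ times its new weight. Now remove the weights as in Sect. 2, apply Theorem 1 or 2, and rescale $\varepsilon$. □

## 6 Hardness of approximation

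Every lower bound for label cut now carries over to scheduling. Zhang et al. (2011) prove NP-hardness within $2^{(\log N)^{1-o(1)}}$ for instances of size $N$. For a related problem on monotone formulas, Hirahara (2022) derives the factor $N^{1/(\log\log N)^{O(1)}}$ from the PCP of Dinur et al. (2015).

To obtain our two bounds we construct the hard networks directly. The construction combines three known ideas: isolating a member of a short list by a hash value (Sudan et al. 2001; Marx 2013), repeatedly taking the square root of the degree of a polynomial (Dinur et al. 2003), and hashing along a tree (Merkle 1988).

We say that a set of labels *satisfies* a network if it is a cut; in this section a network need not have a cut. We write $\vee$ for joining networks in series and $\wedge$ for joining them in parallel. These operations act as "or" and "and". An empty $\vee$ is a single unlabelled arc. Logarithms have base two.

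### 6.1 Encoding a vector

Let $F$ be a field with $q$ elements, where $q$ is a power of two. For $x\in F^k$ and $z\in F$, put $x(z)=\sum_{i=0}^{k-1}x_iz^i$. We say that $z$ *separates* $R\subseteq F^k$ if the values $x(z)$ with $x\in R$ are distinct. At most $k|R|^2$ elements of $F$ fail to separate $R$.

**Lemma 5** *Let $s\ge0$, $k=2^{2^s}$, and $q\ge k^9$. In time $q^{O(s+1)}$ we can construct a set $\Lambda_s$ of labels and networks $G_s(z,v,i,a)$ over $\Lambda_s$, for $z,v,a\in F$ and $0\le i<k$. The labels have weights in $(0,1]$ that are multiples of $(2q)^{-s}$, and the following holds.*

(a) *For every $x\in F^k$, some set of weight $1$ satisfies all networks $G_s(z,x(z),i,x_i)$.*

(b) *For every set $S$ of weight $W\le q^{1/3}/k^2$ there is a list $R\subseteq F^k$ with $|R|\le4^sW$ such that, whenever $S$ satisfies $G_s(z,v,i,a)$, some $x\in R$ has $x(z)=v$ and $x_i=a$.*

Since $4^s\le k$, the list in (b) has at most $q^{1/3}$ members.

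*Proof* For $s=0$ we take $\Lambda_0=F^2$ with unit weights. The network $G_0(z,v,i,a)$ is the $\vee$ of the labels $x$ with $x(z)=v$ and $x_i=a$. In (b) we take $R=S$.

Now let $s\ge1$ and $k'=\sqrt k$. Write each index as $i=\alpha k'+\beta$ with $0\le\alpha,\beta<k'$. This splits $x\in F^k$ into *rows* $x^\alpha\in F^{k'}$. For $y\in F$ we also form the *column* $x^{[y]}=(x^\alpha(y))_\alpha\in F^{k'}$.

The set $\Lambda_s$ consists of one copy of $\Lambda_{s-1}$ for each $\alpha$, with weights divided by $2k'$, and one copy for each $y$, with weights divided by $2q$. Denote the networks over these copies by $G^\alpha$ and $G^{[y]}$. For $y,y',d\in F$ define

$$A_{y,y',d}(i,a)=\bigvee_{b\in F}\Big(G^{[y]}(y',d,\alpha,b)\wedge G^\alpha(y,b,\beta,a)\Big).$$

We also define a network $X_{y,y',d}(z,v)$. It has a sink and nodes $(i,\xi)$ for $0\le i\le k$ and $\xi\in F$, and its source is $(0,0)$. For each $i<k$, $\xi$, and $a$, we insert a copy of $\bigvee_{a'\ne a}A_{y,y',d}(i,a')$ as a step from $(i,\xi)$ to $(i+1,\xi+az^i)$. For each $\xi\ne v$, an unlabelled arc leads from $(k,\xi)$ to the sink. Omitting the subscripts of $A$ and $X$, we put

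$$G_s(z,v,i_0,a_0)=\bigwedge_{y,y'}\ \bigvee_d\Big(A(i_0,a_0)\ \wedge\ X(z,v)\ \wedge\ \bigwedge_i\bigvee_aA(i,a)\Big).$$

Each level multiplies the size by $q^{O(1)}$.

*Proof of (a).* In each copy, take the set that belongs to the corresponding row or column of $x$. The total weight is $\frac12+\frac12=1$. Given $y$ and $y'$, choose $d=x^{[y]}(y')$. Then every $A(i,x_i)$ is satisfied, through $b=x^\alpha(y)$. So in $X$ every step with $a\ne x_i$ is blocked. No node $(k,\xi)$ with $\xi\ne x(z)$ can be reached, and hence $X(z,x(z))$ is satisfied.

*Proof of (b).* Measure the weight of $S$ in each copy before the division. It is at most $2k'W$ in every row copy, and at most $4W$ in at least half of the column copies. Both bounds are at most $q^{1/3}/k'^2$, so these copies have lists by induction.

At most $kq^{2/3}<q/2$ values of $y$ fail to separate some row list. We can therefore fix a $y$ that separates all row lists and whose column copy has weight at most $4W$. The list $R'$ of this column has at most $4^sW$ members. Fix a $y'$ that separates $R'$.

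For any $d$ and $i$, the set $S$ satisfies $A_{y,y',d}(i,a)$ for at most one $a$. Indeed, $d$ determines a member of $R'$ and hence $b$, and $b$ determines a member of the list of row $\alpha$ and hence $a$. If such an $a$ exists for every $i$, then $d$ defines a vector in $F^k$. Let $R$ be the set of these vectors. Each such $d$ is the value at $y'$ of a member of $R'$, so $|R|\le|R'|$.

Suppose that $S$ satisfies $G_s(z,v,i_0,a_0)$. For our $y$ and $y'$, some $d$ then defines a vector $x\in R$ with $x_{i_0}=a_0$, and $X(z,v)$ is satisfied for this $d$. By uniqueness, none of the steps with $a=x_i$ is blocked. So $(k,x(z))$ can be reached, which forces $x(z)=v$. □

### 6.2 The lower bounds

We use the PCP theorem in the following form (Feige 1998). Consider 3-CNF formulas in which every clause has three variables and every variable occurs in five clauses. For some $\gamma>0$ it is NP-hard to distinguish satisfiable formulas from *$\gamma$-unsatisfiable* ones, in which every assignment violates at least a fraction $\gamma$ of the clauses.

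**Lemma 6** *Given such a formula with a sufficiently large number $\nu$ of variables, we can construct in polynomial time a network and integers $M\geq1$ and $k\ge\nu^{1/(2\log\log\nu)}$ with the following properties. If the formula is satisfiable, then there is a cut of size $M$. If it is $\gamma$-unsatisfiable, then there is no cut of size at most $kM$.*

*Proof* Let $s$ be the largest integer with $2^s\le\log\nu/\log\log\nu$. Put

$$k=2^{2^s},\qquad q=k^{15},\qquad D=\lceil\log\nu/\log k\rceil .$$

Then $k$ is as large as claimed, $s$ and $D$ are $O(\log\log\nu)$, and $\nu\le k^D<k\nu$. Moreover, $q^{O(s+D)}$ is polynomial in $\nu$.

Place the variables at distinct leaves of a complete $k$-ary tree of height $D$. An assignment gives these leaves values in $\{0,1\}\subset F$, and the other leaves get $0$. Given $\mathbf z=(z_1,\ldots,z_D)\in F^D$, the *block* of a node of height $t\ge1$ is the vector $x\in F^k$ of the values of its children, and the value of the node is $x(z_t)$. The block depends only on the assignment and on $z_1,\ldots,z_{t-1}$.

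Take one copy of $\Lambda_s$ for each node of height $t\ge1$ and each $(z_1,\ldots,z_{t-1})$. Divide its weights by $D$ times the number of copies at height $t$.

A leaf $u$ and a vector $\mathbf z$ select one copy at each height $t$. Denote its networks by $G^{(t)}$, and let $i_t$ be the position of the child of its node that leads to $u$. Define

$$Y_{\mathbf z,d}(u,a)=\bigvee_{b_1,\ldots,b_{D-1}\in F}\ \bigwedge_{t=1}^D G^{(t)}(z_t,b_t,i_t,b_{t-1}),\qquad\text{where } b_0=a,\ b_D=d .$$

Our network is

$$\Phi=\bigwedge_{\mathbf z}\ \bigvee_d\ \bigwedge_{\text{clauses }C}\ \bigvee_{(u,a)}Y_{\mathbf z,d}(u,a).$$

Here $(u,a)$ ranges over the three ways of satisfying $C$ by giving a variable $u$ a value $a$. The size of $\Phi$ is polynomial. All weights are multiples of $1/M$, where $M=D(kq)^D(2q)^s$ is polynomial too. After scaling by $M$ the weights can be removed as in Sect. 2, so it suffices to compare weight $1$ with weight $k$.

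Suppose that the formula has a satisfying assignment. In each copy, take the set that Lemma 5(a) gives for its block. The total weight is $1$. This set satisfies $\Phi$, if we take for $d$ and $b_t$ the values of the corresponding nodes.

Conversely, suppose that a set $S$ of weight at most $k$ satisfies $\Phi$. Fix a list as in Lemma 5(b) for every copy in which the undivided weight of $S$ is at most $k^3=q^{1/3}/k^2$. Call a leaf *good* for $\mathbf z$ if, for each $t$, the selected copy at height $t$ has a list and $z_t$ separates it.

Choose $\mathbf z$ and a leaf uniformly at random. The selected copy at height $t$ is uniform among the copies at that height, and it is independent of $z_t$. The expected sum of the undivided weights of the $D$ selected copies is at most $Dk$. So the leaf fails to be good with probability at most

$$\frac{Dk}{k^3}+D\cdot\frac{kq^{2/3}}{q}\le\frac{2D}{k^2}.$$

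Hence for some $\mathbf z$ at most $2Dk^{D-2}<2D\nu/k<\gamma\nu/3$ leaves are not good.

Fix this $\mathbf z$, and fix a $d$ for which $S$ satisfies the conjunction over the clauses. For a good leaf $u$, the value $b_t$ determines $b_{t-1}$ at every height. So $S$ satisfies $Y_{\mathbf z,d}(u,a)$ for at most one $a$. Give each good variable this value if it exists and lies in $\{0,1\}$, and set the other variables arbitrarily. Every clause with three good variables is then satisfied. Fewer than $5\gamma\nu/3$ of the $5\nu/3$ clauses remain, so the formula is not $\gamma$-unsatisfiable. □

**Theorem 4** *There is a constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, none of the problems*

$$P|r_j,p_j=p|\textstyle\sum U_j,\qquad P|r_j,p_j=p|\sum w_jT_j,\qquad P|r_j,p_j=p|\sum w_jV_j$$

*has a polynomial-time algorithm with ratio $n^{c/\log\log n}$. This holds even if the windows are laminar, there are at most two distinct weights, and all data are bounded by a polynomial in $n$.*

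*Proof* Take the network of Lemma 6. If the set of all labels is not a cut, then the formula is not satisfiable. Otherwise apply Theorem 1, or Theorem 2 with $\varepsilon=1$. The number of jobs satisfies $\nu\le n\le\nu^{C}$ for a constant $C$.

For $c=1/(3C)$ and large $\nu$ we have $n^{c/\log\log n}\le k^{2/3}\le k/2$. If the formula is satisfiable, then an algorithm with this ratio yields a cut of size at most $kM$. If the formula is $\gamma$-unsatisfiable, then there is no such cut. □

The ETH (Impagliazzo and Paturi 2001) states that, for some $\eta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\eta\nu})$.

**Theorem 5** *If the ETH holds, then none of the three problems has a polynomial-time algorithm with ratio $n^{o(1)}$, even under the restrictions of Theorem 4.*

*Proof* Suppose that there is such an algorithm. Fix $s$ and $k=2^{2^s}$. Given a 3-CNF formula with a large number $\nu$ of variables, take $q=2^{\lceil\nu/k\rceil}$. Split the variables into $k$ groups of size at most $\log q$, and let each vector in $F^k$ encode an assignment, with one entry per group. Consider

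$$\Psi=\bigwedge_z\ \bigvee_v\ \bigwedge_{\text{clauses }C}\ \bigvee_{(i,a)}G_s(z,v,i,a),$$

where $(i,a)$ ranges over the pairs such that giving group $i$ the value $a$ satisfies $C$.

If the formula is satisfiable, then a set of weight $1$ satisfies $\Psi$. Conversely, let a set of weight at most $q^{1/3}/k^2$ satisfy $\Psi$, and choose a $z$ that separates its list. The corresponding $v$ singles out one member of the list, and this member satisfies every clause.

Remove the weights and continue as in the proof of Theorem 4. The scheduling instance has size $q^{O(s+1)}$. For fixed $s$ the algorithm thus has ratio $q^{o(1)}$, which is below $q^{1/3}/(2k^2)$ for large $\nu$. So it decides satisfiability in time $q^{O(s+1)}=2^{O((s+1)\nu/k)}$. The hidden constant does not depend on $s$, and $(s+1)/k$ tends to $0$. This contradicts the ETH. □

## 7 The LP-relaxation

Let $x_{j,t}$ be the fraction of job $J_j$ that starts at the integral time $t\ge r_j$. The time-indexed relaxation minimizes $\sum_{j,t}f_j(t+p)\,x_{j,t}$ subject to $x\ge0$ and

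$$\sum_t x_{j,t}=1\quad\text{for all }j,\qquad \sum_j\ \sum_{t\le t'<t+p}x_{j,t'}\le m\quad\text{for all }t .$$

Van den Akker et al. (2010), who use a reduced set of times, give an example with four jobs and integrality gap $5/3$. For the relaxation above, one chain of nested windows makes the gap linear in $n$.

**Theorem 6** *For every $p\ge2$ there is a single-machine instance with $n=3p-1$ jobs on which, for each of the three objectives, the integrality gap is at least $n/7$.*

*Proof* For $0\le i<p$, let $I_i=[a_i,b_i)$ with $a_i=(i+1)(1-p)$ and $b_i=i+(p+i)p$. Adding $p^2$ to all dates makes them non-negative. These intervals are nested, and $|I_i|=N_ip-1$ with $N_i=p+2i+1$.

There is a light job with weight $1$ and window $[0,p)$. The heavy jobs have weight $p^2$. There are $p$ of them with window $I_0$, and two with window $I_i$ for each $i\ge1$. So $N_i$ jobs have their window in $I_i$.

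Suppose that all heavy jobs are on time and that the light job starts before $b_0=p^2$. Then $N_i$ jobs start in $I_i$, at least $p$ apart. Counting from $l=0$, the $l$th of them starts in $[a_i+lp,\ a_i+lp+p-2]$. So none of them starts at a time congruent to $a_i-1\equiv i\pmod p$. For the light job this excludes every residue, which is impossible. Hence every schedule has

$$\textstyle\sum U_j\ge1,\qquad\sum w_jT_j\ge p^2-p+1,\qquad\sum w_jV_j\ge p .$$

In the relaxation, start a fraction $1/p$ of a job at each time in $[a_{p-1},b_{p-1}]$. The light job gets the times $0,\ldots,p-2$ and $b_{p-1}$. The other $p^2$ times of $I_0$ go to its $p$ heavy jobs, and the $2p$ times of $I_i\setminus I_{i-1}$ go to the two jobs with window $I_i$. Only the fraction at $b_{p-1}$ is late, with tardiness $(2p-1)p$. The three objective values are $1/p$, $2p-1$, and $1$. Each of the three quotients is at least $(3p-1)/7$. □

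One additional machine removes the whole difficulty. This is a direct application of the rounding method of Shmoys and Tardos (1993), which we include for contrast.

**Proposition 1** *For each of the three objectives, we can compute in polynomial time a schedule on $m+1$ machines that costs at most the optimum on $m$ machines.*

*Proof* Solve the relaxation over the times $t_1,\ldots,t_K$ of Sect. 5. Lay the values $x_{j,t}$ end to end along the real segment $[0,n]$ in order of $t$, and cut this segment into $n$ unit cells. The resulting pieces form a fractional perfect matching between jobs and cells. Take an integral perfect matching of no larger cost, and start each job at the time of its chosen piece. The pieces of any $p$ consecutive times fill a segment of length at most $m$, so they lie in at most $m+1$ cells. □

## 8 Conclusion and further research

When the number of machines is part of the input, equal processing times do not make the number of late jobs, weighted tardiness, or weighted late work easy to approximate. The three problems and minimum label cut reduce to one another with an arbitrarily small loss. They are NP-hard to approximate within $n^{c/\log\log n}$, and under the ETH no polynomial-time algorithm has ratio $n^{o(1)}$. The small gaps observed on random instances therefore have no counterpart in the worst case.

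We end with three questions. First, we have not shown NP-hardness within $n^\delta$ for a fixed $\delta>0$; by Theorems 2 and 3, this is the same question as for label cut. Second, our reduction needs two weights for late work, so it does not cover $P|r_j,p_j=p|\sum V_j$. Third, it needs many machines and says nothing about the complexity of the single-machine problems. It would be useful to know the best polynomial-time ratio as a function of $m$.
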